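\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\G}{\mathcal G}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Hidden convexity of the Tikhonov regularized total least squares problem: an exact semidefinite program of polynomial size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The total least squares problem with a general Tikhonov regularization matrix $L$ is nonconvex and can have local non-global minimizers. It is known to be hidden convex when $L=I$. For general $L$, it is usually solved by searching a one-parameter family of trust region subproblems. We first give a necessary and sufficient condition for global optimality in terms of the real stability of one bivariate determinant, assuming that all these subproblems are in the easy case. Our main result does not need this assumption. We construct a semidefinite program of polynomial size whose optimal value equals that of the regularized problem, for every $L$ and all data for which the minimum is attained. Its constraints are written down directly from the data. Every feasible point can be rounded with no increase of the objective value, by solving one symmetric eigenvalue problem and polynomially many trust region subproblems. No genericity is required, so the hard case, multiple eigenvalues and continua of stationary points are all covered.
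\end{abstract}

\section{Introduction}
Total least squares \cite{GV} treats a linear system $Ax\approx b$ in which both $A\in\R^{m\times n}$ and $b\in\R^m$ are contaminated by noise. When the system is ill-conditioned, a Tikhonov penalty with a matrix $L\in\R^{k\times n}$ and a parameter $\rho>0$ is added:
\[
\min_{\Delta A,\,\Delta b,\,x}\left\{\|\Delta A\|_{\rm F}^2+\|\Delta b\|^2+\rho\|Lx\|^2:~(A+\Delta A)x=b+\Delta b\right\}.
\]
Minimizing over the two perturbations leaves the problem \cite{BB}
\[
({\rm P})\qquad \min_{x\in\R^n}~f(x):=\frac{\|Ax-b\|^2}{\|x\|^2+1}+\rho\|Lx\|^2 .
\]
Beck and Ben-Tal \cite{BB} gave a mild sufficient condition for the minimum to be attained, and rewrote (P) as
\[
({\rm PM})\qquad \min_{\alpha\ge1}~\G(\alpha),\qquad \G(\alpha):=\min\left\{f(x):~\|x\|^2=\alpha-1\right\}.
\]
Evaluating $\G$ is a trust region subproblem (TRS), which is hidden convex. The function $\G$ itself need not be unimodal, even for $n=2$ \cite[Example 1]{XWY}, so the bisection method of \cite{BB} can miss the global minimum. Xia, Wang and Yang \cite{XWY} overcame this by branch and bound, with a lower bound built from the Lagrangian of (TRS). Their iteration bounds are polynomial in $1/\epsilon$, where $\epsilon$ is the accuracy. A method based on simultaneous diagonalization was recently proposed in \cite{NN}.

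It is natural to ask whether the hidden convexity of the subproblems extends to (P) as a whole. For $L=I$ it does, and (P) is equivalent to a small semidefinite program (SDP); see \cite{YXWP} and \cite[Section 4.3]{X}. That argument uses the fact that the penalty and the denominator involve the same quadratic form. For general $L$ and rational data, the theorem of Grigoriev and Pasechnik \cite{GP} decides in polynomial time whether $f$ takes a value below a given level, but it is a symbolic algorithm and yields no convex formulation. Thus (P) is a test case for the conjecture of Xia \cite[Section 5]{X} that every polynomially solvable optimization problem has a hidden convex reformulation. Moment relaxations \cite{L} strengthened by optimality conditions become exact at a finite level under weak assumptions \cite{NDS,N}, but these results do not bound the size of the exact relaxation by a polynomial in $n$. To our knowledge, no exact SDP of polynomial size has been given for (P).

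We first look for a counterpart of the global optimality condition of (TRS). For every $t$ not exceeding the optimal value, we show that a certain bivariate determinant of order $n+1$ is a real stable polynomial. If all the subproblems are in the easy case, which is the differentiability assumption of \cite{BB,XWY}, this property characterizes the global minimizers among the points that improve on $x=0$.

The main result is that (P) is hidden convex for every $L$. We construct an SDP with $O(n^5)$ variables and a single matrix inequality of order $O(n^4)$, reducible to $O(n^3)$. Its coefficients are affine in $A^TA$, $A^Tb$, $b^Tb$ and $\rho L^TL$. It is exact whenever the minimum of (P) is attained, and every optimal solution can then be rounded to a global minimizer. If the minimum is not attained, the infimum is a known eigenvalue. The SDP is a moment relaxation of the stationarity conditions that has degree two in $x$ and degree $O(n)$ in only three scalars. The use of stationarity equations comes from \cite{NDS}, the treatment of the kernel of a moment matrix as a truncated radical ideal comes from \cite{LLR}, and the elimination of $x$ in favor of a few multipliers is in the spirit of \cite{GP,SNTI}. The new difficulty is to prove exactness at a level linear in $n$ for all data. The stationarity system can have real or complex curves of solutions. They cannot be perturbed away, because the feasible set of the relaxation need not vary continuously with the data.

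Section 2 collects preliminaries. Section 3 proves the global optimality condition. Section 4, which does not depend on Section 3, presents the SDP and proves its exactness. Section 5 concludes.

We write $v(\cdot)$ for the optimal value of a problem, with $v=+\infty$ if it is infeasible. The notation $X\succ(\succeq)\,0$ means that $X$ is positive (semi)definite, $X\bullet Y:=\tr(XY^T)$, and $(x;s)$ is the column vector obtained by stacking $x$ and $s$. The subscripts $\alpha$ and $\eta$ denote partial derivatives. For a complex polynomial $\phi$, the polynomial $\bar\phi$ has the conjugate coefficients, and $|\phi|^2:=\phi\bar\phi$.

\section{Preliminaries}
We use the following known results.

\begin{thm}[\cite{F}]\label{finsler}
Let $R,J$ be real symmetric matrices. If $z^TRz>0$ for all $z\ne0$ with $z^TJz=0$, then $R-\eta J\succ0$ for some $\eta\in\R$.
\end{thm}

\begin{thm}[\cite{SZ}]\label{sz}
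Let $Z,J$ be real symmetric matrices with $Z\succeq0$ and $J\bullet Z=0$. Then $Z=\sum_iz_iz_i^T$ for finitely many vectors with $z_i^TJz_i=0$.
\end{thm}

Put $c:=A^Tb$ and $C(\alpha):=A^TA+\alpha\rho L^TL$. We call $\alpha>1$ \emph{easy} if $c$ is not orthogonal to the eigenspace of the smallest eigenvalue of $C(\alpha)$.

\begin{thm}[\cite{BB,MS}]\label{trs}
The function $\G$ is continuous on $[1,\infty)$. If $\alpha$ is easy, then $\G(\alpha)$ is attained at $x=(C(\alpha)+\mu I)^{-1}c$ for some $\mu$ with $C(\alpha)+\mu I\succ0$. If every $\alpha>1$ is easy, then $\G$ is infinitely differentiable on $(1,\infty)$.
\end{thm}

Note that $\G(1)=f(0)=\|b\|^2$. Since $\nabla f(0)=-2c$, we have $v({\rm P})<\|b\|^2$ if $c\neq0$.

We homogenize (P) with $z\in\R^{n+1}$. Let $e$ be the last unit vector, $s:=e^Tz$, and
\[
P:=\begin{pmatrix}A^TA&-c\\-c^T&\|b\|^2\end{pmatrix},\qquad
H:=\begin{pmatrix}\rho L^TL&0\\0&0\end{pmatrix},\qquad E:=ee^T .
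\]
Define $J(\alpha):=I-\alpha E$, $R(\alpha,t):=P+\alpha H-\alpha tE$, and the Lagrangian matrix
\begin{equation}\label{W}
W(\alpha,\eta,t):=R(\alpha,t)-\eta J(\alpha)
=\begin{pmatrix}C(\alpha)-\eta I&-c\\-c^T&\|b\|^2-\eta+\alpha\eta-\alpha t\end{pmatrix}.
\end{equation}
Thus $W_\alpha=H-(t-\eta)E$ and $W_\eta=-J$. If a real vector $z\ne0$ satisfies $z^TJ(\alpha)z=0$, then $s\ne0$, and writing $z=s\,(x;1)$ we obtain
\begin{equation}\label{key}
\alpha=\|x\|^2+1,\qquad z^TW(\alpha,\eta,t)z=z^TR(\alpha,t)z=\alpha s^2\,(f(x)-t).
\end{equation}

\begin{lem}\label{kkt}
If $\nabla f(x)=0$, then $z=(x;1)$, $\alpha=\|x\|^2+1$, $\eta=\|Ax-b\|^2/\alpha$ and $t=f(x)$ satisfy
\begin{equation}\label{stat}
Wz=0,\qquad z^TW_\eta z=0,\qquad z^TW_\alpha z=0 .
\end{equation}
\end{lem}
\begin{proof}
The last two equations follow from the definitions of $\alpha,\eta,t$. The first $n$ entries of $Wz$ form the vector $\frac\alpha2\nabla f(x)$. The last entry then vanishes because $z^TWz=0$ by (\ref{key}).
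\end{proof}

\section{A global optimality condition}
A real polynomial in $(\alpha,\mu)$ is \emph{real stable} if it has no zero with ${\rm Im}\,\alpha>0$ and ${\rm Im}\,\mu>0$. For real $t$, consider the polynomial
\[
\Delta_t(\alpha,\mu):=\det W(\alpha,-\mu,t),
\]
which has degree at most $n+2$.

\begin{thm}\label{stable}
If $t\le v({\rm P})$, then $\Delta_t$ is real stable. If $v({\rm P})<t<\|b\|^2$ and every $\alpha$ with $\G(\alpha)=t$ is easy, then $\Delta_t$ is not real stable.
\end{thm}
\begin{proof}
Let $t\le v({\rm P})$, and suppose that $W(\alpha,-\mu,t)z=0$ with $0\ne z\in\C^{n+1}$ and $\alpha,\mu$ in the open upper half-plane. Put $\alpha_0=z^*z$ and $h=z^*Hz\ge0$. If $s=0$, then ${\rm Im}(z^*Wz)=h\,{\rm Im}\,\alpha+\alpha_0\,{\rm Im}\,\mu>0$, which is impossible. So we may assume $s=1$. Applying Theorem \ref{sz} and (\ref{key}) to ${\rm Re}(zz^*)$ gives $z^*R(\alpha_0,t)z\ge0$. Direct expansion yields
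\[
0=z^*Wz=z^*R(\alpha_0,t)z-(\alpha-\alpha_0)(\mu+t-h).
\]
A product of two numbers in the open upper half-plane is never a nonnegative real number. This contradiction proves the first statement.

For the second, let $\alpha_0=\inf\{\alpha\ge1:\G(\alpha)<t\}$. By continuity, $\alpha_0>1$ and $\G(\alpha_0)=t$. Let $\mu_0$ be the multiplier given by Theorem \ref{trs}. Near $(\alpha_0,\mu_0)$, the Schur complement $\psi=\Delta_t/\det(C(\alpha)+\mu I)$ is analytic, and at real points
\[
\psi(\alpha,\mu)=\min_{x\in\R^n}\,(x;1)^TW(\alpha,-\mu,t)(x;1)\le\alpha(\G(\alpha)-t).
\]
Equality holds at $(\alpha_0,\mu_0)$, so $\mu_0$ is a zero of $\psi(\alpha_0,\cdot)$. It is isolated because $J(\alpha_0)$ is nonsingular. Choose a real $\alpha$ close to $\alpha_0$ with $\G(\alpha)<t$. By Rouch\'e's theorem, $\psi(\alpha,\cdot)$ has a zero close to $\mu_0$, and by the last inequality this zero is not real. After conjugation we may assume that it lies in the upper half-plane. It stays there when $\alpha$ is moved slightly into the upper half-plane, so $\Delta_t$ is not real stable.
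\end{proof}

\begin{cor}
Suppose that every $\alpha>1$ is easy. Then $\bar x$ is a global minimizer of {\rm(P)} if and only if $f(\bar x)<\|b\|^2$ and $\Delta_{f(\bar x)}$ is real stable.
\end{cor}
\begin{proof}
The assumption implies $c\ne0$, so $v({\rm P})<\|b\|^2$. Apply Theorem \ref{stable} with $t=f(\bar x)$.
\end{proof}

Real stability of a bivariate polynomial can be tested with polynomially many arithmetic operations \cite{RRS}, so this condition is verifiable.

\section{An exact semidefinite programming reformulation}
In this section $A$, $b$, $L$ and $\rho>0$ are arbitrary. We define the relaxation, decompose its feasible points, and then prove exactness.

\subsection{The relaxation}
Fix
\[
d:=12(n+1).
\]
We multiply the equation $Wzz^T=0$ and the two scalar equations in (\ref{stat}) by monomials in $(\alpha,\eta,t)$. Then we replace each $\alpha^i\eta^jt^l\,zz^T$ with $i+j+l\le2d$ by a symmetric matrix variable $Z_{i,j,l}$ of order $n+1$. This gives
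\begin{align}
({\rm SDP})\quad\min~~&E\bullet Z_{0,0,1}\nonumber\\
{\rm s.t.}~~&PZ_{i,j,l}+HZ_{i+1,j,l}-Z_{i,j+1,l}+E(Z_{i+1,j+1,l}-Z_{i+1,j,l+1})=0,\label{c1}\\
&\tr Z_{i,j,l}=E\bullet Z_{i+1,j,l},\label{c2}\\
&H\bullet Z_{i,j,l}=E\bullet(Z_{i,j,l+1}-Z_{i,j+1,l}),\label{c3}\\
&E\bullet Z_{0,0,0}=1,\qquad \big(Z_{\gamma+\gamma'}\big)_{|\gamma|,|\gamma'|\le d}\succeq0 .\label{c4}
\end{align}
Here (\ref{c1}) is imposed for $i+j+l\le2d-2$, and (\ref{c2})--(\ref{c3}) for $i+j+l\le2d-1$. In (\ref{c4}), $\gamma$ and $\gamma'$ are triples of nonnegative integers, and $|\gamma|$ is the sum of the entries.

Fix a feasible point $Z$. From now on, ``degree'' means total degree in $(\alpha,\eta,t)$. Define a linear functional $\Lambda$ on the quadratic forms in $z$ whose coefficients are complex polynomials of degree at most $2d$ by
\[
\Lambda(\alpha^i\eta^jt^l\,zz^T):=Z_{i,j,l}\quad\text{(entrywise)}.
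\]
The constraints (\ref{c1})--(\ref{c3}) say that $\Lambda$ vanishes on the polynomial multiples, within the stated degrees, of
\begin{equation}\label{gens}
z_i(Wz)_j,\qquad z^TW_\eta z,\qquad z^TW_\alpha z .
\end{equation}
Moreover, $\Lambda(s^2)=1$, and the objective value is $\Lambda(ts^2)$. By (\ref{c4}), $\langle u,w\rangle:=\Lambda(u\bar w)$ is a positive semidefinite Hermitian form on the linear forms in $z$ with coefficients of degree at most $d$. We denote its seminorm by $\|\cdot\|_\Lambda$.

Consider the linear forms of degree at most $d-1$, modulo those of seminorm zero. On this space, define the self-adjoint operator $\Theta$ by $\langle\Theta u,w\rangle=\langle u,\alpha w\rangle$. Then $\Theta u=\alpha u$ if $\deg u\le d-2$. The candidates for rounding are
\[
\mathcal C(Z):=\{1\}\cup\{\text{eigenvalues of $\Theta$ in }[1,\infty)\}.
\]
In matrix terms, the eigenvalues of $\Theta$ are those of the symmetric pencil
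\[
\big(Z_{\gamma+\gamma'+(1,0,0)}\big)-\alpha\,\big(Z_{\gamma+\gamma'}\big),\qquad |\gamma|,|\gamma'|\le d-1,
\]
restricted to the range of the second matrix.

\subsection{Decomposition of feasible points}
We call $\phi\in\C[\alpha,\eta,t]$ \emph{null} if $\deg\phi\le d-1$ and $\|\phi s\|_\Lambda=0$. Null polynomials form a linear space. We write $\phi\equiv\psi$ if $\phi-\psi$ is null. The first lemma adapts standard properties of moment matrices \cite{LLR}.

\begin{lem}\label{null}
{\rm(a)} If $\phi$ is null, then so is every multiple of $\phi$ of degree at most $d-1$. Moreover, $\Lambda(\phi q)=0$ for every quadratic form $q$ in $z$ with $\deg(\phi q)\le2d-1$.

{\rm(b)} If $\phi^2\psi$ is null, then $\phi\psi$ is null.
\end{lem}
\begin{proof}
(a) If $\deg\phi\le d-2$ and $y\in\{\alpha,\eta,t\}$, then $\|y\phi s\|_\Lambda^2=\langle\phi s,y^2\phi s\rangle=0$ by the Cauchy--Schwarz inequality. The first claim follows by induction. For any null $\psi$, (\ref{c2}) gives $\sum_i\|\psi z_i\|_\Lambda^2=\langle\psi s,\alpha\psi s\rangle=0$. Now $\phi q$ is a sum of products $(\psi z_i)\,w$, where $\psi$ is a multiple of $\phi$ of degree at most $d-1$ and $w$ is a linear form of degree at most $d$. Hence $\Lambda(\phi q)=0$.

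(b) We have $\||\phi|^2\psi s\|_\Lambda=\|\phi^2\psi s\|_\Lambda=0$, so $\|\phi\psi s\|_\Lambda^2=\langle|\phi|^2\psi s,\psi s\rangle=0$.
\end{proof}

The next lemma shows that two coprime relations in $(\alpha,\eta)$ suffice to produce actual points of (P).

\begin{lem}\label{atoms}
Let $g_1,g_2\in\R[\alpha,\eta]$ be nonconstant and coprime, and put $\delta=\deg g_1+\deg g_2$. Suppose that $\deg\phi+\delta\le d-1$ and that $g_1\phi$ and $g_2\phi$ are null. Then $\phi\equiv\sum_{r}\psi_r$, a finite and possibly empty sum with the following properties.

{\rm(a)} Each $\psi_r$ is not null and equals $\phi h_r$, where $h_r\in\R[\alpha,\eta]$ has degree at most $\delta-2$.

{\rm(b)} There are real numbers $\alpha_r,\eta_r,\tau_r$, with distinct pairs $(\alpha_r,\eta_r)$, such that $(\alpha-\alpha_r)\psi_r$, $(\eta-\eta_r)\psi_r$ and $(t-\tau_r)\psi_r$ are null.

{\rm(c)} The matrix $\Lambda(|\psi_r|^2zz^T)$ is a nonempty sum of positive multiples of matrices $(x;1)(x;1)^T$ with $\|x\|^2+1=\alpha_r$ and $f(x)=\tau_r$. Moreover, $\alpha_r\in\mathcal C(Z)$ and $\G(\alpha_r)\le\tau_r$.
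\end{lem}
\begin{proof}
Put $\ell(h)=\Lambda(|\phi|^2hs^2)$ for $h\in\R[\alpha,\eta]$ of degree at most $2\delta$. By homogenization, regard $\ell$ as a functional on ternary forms of degree $2\delta$. It is nonnegative on squares. By Lemma \ref{null}(a), it vanishes on the multiples of the homogenizations $\hat g_1,\hat g_2$.

Let $\mathcal S$ be the graded ring of real ternary polynomials modulo $(\hat g_1,\hat g_2)$. Choose a real linear form $w$ that vanishes at none of the finitely many common projective zeros of $\hat g_1$ and $\hat g_2$. Then $\hat g_1,\hat g_2,w$ is a regular sequence, and $\mathcal S/(w)$ is zero in degrees above $\delta-2$. So multiplication by $w$ is a bijection $\mathcal S_j\to\mathcal S_{j+1}$ for $j\ge\delta-2$. For these $j$, the space $\mathcal S_j$ therefore maps bijectively onto the finite-dimensional algebra $\mathcal A=\mathcal S/(w-1)$.

It follows that $\ell$ induces a functional on $\mathcal A$ that is nonnegative on all squares. The kernel of the associated bilinear form is an ideal. The quotient by this ideal acts on itself by commuting symmetric operators, so it is a product of copies of $\R$. Hence $\ell$ is a positive combination of evaluations at real common zeros of $\hat g_1,\hat g_2$. Zeros at infinity do not contribute when $\deg h<2\delta$. Therefore
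\[
\ell(h)=\sum_r\theta_r\,h(\alpha_r,\eta_r)\qquad(\deg h<2\delta),
\]
with weights $\theta_r>0$ and distinct real points $(\alpha_r,\eta_r)$. Since $\mathcal S_{\delta-2}$ maps onto $\mathcal A$, there is a polynomial $h_r$ of degree at most $\delta-2$ that equals one at the $r$th point and zero at the others. Put $\psi_r=\phi h_r$. The formula for $\ell$ shows that $\psi_r$ is not null, while $\phi-\sum_r\psi_r$, $(\alpha-\alpha_r)\psi_r$ and $(\eta-\eta_r)\psi_r$ are null. In particular, $\psi_rs$ is an eigenvector of $\Theta$ with eigenvalue $\alpha_r$.

Let $\Gamma=\Lambda(|\psi_r|^2zz^T)$. Then $\Gamma\succeq0$ and $E\bullet\Gamma>0$. By (\ref{c2}), $J(\alpha_r)\bullet\Gamma=0$, so $\alpha_r\ge1$. Since $\deg\psi_r\le d-3$, (\ref{c1}) and Lemma \ref{null}(a) give
\[
\|\psi_r\,y^TW(\alpha_r,\eta_r,t)z\|_\Lambda=0\qquad\text{for all }y\in\R^{n+1}.
\]
Put $D_r=C(\alpha_r)-\eta_rI$. Taking $y=(y';0)$ with $D_ry'=0$ shows that $(c^Ty')\psi_r$ is null, so $c^Ty'=0$. Hence $c=D_rx_0$ for some $x_0$. For $y=(x_0;1)$, we have $W(\alpha_r,\eta_r,t)y=\alpha_r(\tau_r-t)e$ with a real constant $\tau_r$. Thus $(t-\tau_r)\psi_r$ is null.

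Now (\ref{c1}) gives $W(\alpha_r,\eta_r,\tau_r)\Gamma=0$. Decompose $\Gamma$ by Theorem \ref{sz} with $J=J(\alpha_r)$. The resulting vectors lie in the range of $\Gamma$, and hence in the kernel of $W(\alpha_r,\eta_r,\tau_r)$. Statement (c) follows from (\ref{key}).
\end{proof}

If (\ref{stat}) has a curve of solutions, two coprime null polynomials in $(\alpha,\eta)$ need not exist. However, the objective is constant along such a curve, so the curve can be removed by a factor that depends only on $t$.

\begin{lem}\label{sard}
There are a nonzero polynomial $\chi\in\C[t]$ with simple roots, of degree $\kappa\le3n+2$, and nonconstant coprime polynomials $g_1,g_2\in\R[\alpha,\eta]$ such that $g_1\chi$ and $g_2\chi$ are null and
\[
\deg g_1+\deg g_2\le8n+7-2\kappa .
\]
\end{lem}
\begin{proof}
\emph{Step 1: the objective as a rational function.}
Put $D=C(\alpha)-\eta I$. Divide the vector $({\rm adj}(D)c;\det D)$ by the greatest common divisor of its entries, and call the result $\zeta=(\xi;\nu)$. Then $D\xi=\nu c$, and (\ref{W}) gives
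\begin{equation}\label{zeta}
W\zeta=\omega e,\qquad \omega:=U-tV,\qquad U:=(\|b\|^2-\eta+\alpha\eta)\nu-c^T\xi,\qquad V:=\alpha\nu .
\end{equation}
Here $\deg\zeta\le n$, $\deg U\le n+2$ and $\deg V\le n+1$. Since $\omega s=\zeta^TWz$, the polynomial $\omega$ is null.

We claim that $U$ and $V$ are coprime. Every factor of $\det D$, in particular $\nu$, has a constant leading coefficient in $\eta$. At $\alpha=0$, the function $U/\nu=\|b\|^2-\eta-c^TD^{-1}c$ is asymptotic to $-\eta$ as $\eta\to\infty$. So $U$ is nonconstant and is not divisible by $\alpha$. Suppose that an irreducible $q\in\C[\alpha,\eta]$ divides $\nu$ and $U$, and hence $c^T\xi$. Differentiating $D\xi=\nu c$ in $\eta$ and multiplying by $\xi^T$ gives
\[
\xi^T\xi=\nu\,c^T\xi_\eta-\nu_\eta\,c^T\xi ,
\]
so $q$ divides $\xi^T\xi$. For every real $\alpha$, the polynomial $q(\alpha,\cdot)$ has a root, and this root is real because it is an eigenvalue of $C(\alpha)$. The real vector $\xi$ vanishes at these infinitely many points. By B\'ezout's theorem, $q$ divides every entry of $\zeta$, a contradiction.

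\emph{Step 2: three null polynomials.}
Let $p$ be the squarefree part of $\det D$. For $j\in\{\alpha,\eta\}$ put $F^j=VU_j-UV_j$, and define
\[
\Phi_1=pF^\alpha,\qquad\Phi_2=pF^\eta,\qquad\Phi_3=p_\eta F^\alpha-p_\alpha F^\eta .
\]
These real polynomials have degree at most $3n+2$. They are not all zero, because $U/V$ is not constant. We show that they are null. Write $\simeq$ for equality modulo combinations of the forms (\ref{gens}). All multipliers used below have degree less than $d$, so it suffices to prove $\Phi_is^2\simeq0$.

Let $u=\nu z-s\zeta$. Its last entry vanishes, say $u=(u';0)$. The entries of $Wu=\nu Wz-(\zeta^TWz)e$ are combinations of the entries of $Wz$, and the first $n$ of them form $Du'$. Differentiating (\ref{zeta}) gives $W_j\zeta=\omega_je-W\zeta_j$. Therefore
\[
s\,u^TW_j\zeta=-s\,(Wu)^T\zeta_j\simeq0,\qquad
s^2\zeta^TW_j\zeta=(\nu\omega_j-\omega\nu_j)s^2\simeq\nu\omega_js^2 .
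\]
We substitute $\nu z=u+s\zeta$ in $\alpha\nu^2z^TW_jz\simeq0$ and use $V\omega_j=F^j+\omega V_j$. This yields
\begin{equation}\label{FF}
F^\alpha s^2\simeq-\alpha\rho\,u'^TL^TLu',\qquad F^\eta s^2\simeq\alpha\,u'^Tu' .
\end{equation}
For real $\alpha$, the matrix $C(\alpha)$ is diagonalizable, so $p(\alpha,C(\alpha))=0$. Thus $pI=KD$, where $K$ is a polynomial in $\alpha$, $\eta$ and $C(\alpha)$. Then $pu'=KDu'$, and (\ref{FF}) gives $\Phi_1s^2\simeq\Phi_2s^2\simeq0$. Differentiating $pI=KD=DK$ gives $K=DK_\eta-p_\eta I$ and $p_\alpha I=K_\alpha D+\rho KL^TL$. Consequently,
\[
p_\alpha I+p_\eta\,\rho L^TL=K_\alpha D+\rho DK_\eta L^TL .
\]
Multiplying by $u'$ on both sides and using (\ref{FF}), we obtain $\Phi_3s^2\simeq0$.

\emph{Step 3: common factors.}
Let $q\in\C[\alpha,\eta]$ be an irreducible common factor of $\Phi_1,\Phi_2,\Phi_3$ that does not divide $V$. Then $q$ divides $q_\eta F^\alpha-q_\alpha F^\eta$. Indeed, if $q\nmid p$, then $q$ divides both $F^\alpha$ and $F^\eta$. If $q\mid p$, then $\Phi_3$ equals $(p/q)(q_\eta F^\alpha-q_\alpha F^\eta)$ modulo $q$, and $q\nmid p/q$. So the derivative of $U/V$ along the irreducible curve $q=0$ vanishes. Hence $U/V$ equals a constant $\tau\in\C$ on this curve, that is, $q$ divides $U-\tau V$.

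\emph{Step 4: removing the common factors.}
Start with $\chi=1$ and $\Psi_i=\Phi_i$. We maintain the properties
\[
\chi V\Psi_i\ \text{is null},\qquad\deg\chi+\deg\Psi_i\le3n+2\qquad(i=1,2,3).
\]
Suppose that an irreducible $q$ divides all three $\Psi_i$. If $q\mid V$, then $\chi V^2\Psi_i/q$ is null, and so is $\chi V\Psi_i/q$ by Lemma \ref{null}(b). We then replace $\Psi_i$ by $\Psi_i/q$. Otherwise, Step 3 shows that $\chi V(U-\tau V)\Psi_i/q$ is null for some $\tau$. Since $U-\tau V=\omega+(t-\tau)V$, Lemma \ref{null} shows that $(t-\tau)\chi V\Psi_i/q$ is null. We then replace $\Psi_i$ by $\Psi_i/q$ and $\chi$ by $(t-\tau)\chi$. All polynomials in this argument have degree at most $5n+5\le d-1$.

When the process stops, the $\Psi_i$ have no common factor, and they are real after a common scaling. By Lemma \ref{null}(b), we may replace $\chi$ by its squarefree part. Since $U=\omega+tV$, the polynomials $\chi U\Psi_i$ are null as well. Choose a real linear combination $\Psi$ of the $\Psi_i$ that is coprime to $U$, and then another, $\Psi'$, that is coprime to $V\Psi$. This is possible because each irreducible factor to be avoided excludes only a proper subspace of coefficients. Then $g_1=V\Psi$ and $g_2=U\Psi'$ are nonconstant and coprime, and their degrees add up to at most $(2n+3)+2(3n+2-\kappa)$.
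\end{proof}

It remains to treat the roots of $\chi$. They may lie below $v({\rm P})$, since the curves removed above need not come from real vectors $x$. We handle them with a polynomial that records the sign of $J$ on each eigenspace of the pencil $R-\eta J$, known as the sign characteristic \cite{GLR}.

\begin{lem}\label{level}
Let $\tau<\|b\|^2$ be real, let $\deg\phi\le8n+5$, and let $(t-\tau)\phi$ be null. Suppose that the set $\Omega=\{\alpha\ge1:\G(\alpha)\le\tau\}$ is finite or is disjoint from $\mathcal C(Z)$. Then there are nonconstant coprime $g_1,g_2\in\R[\alpha,\eta]$ with $\deg g_1+\deg g_2\le3n+6$ such that $g_1\phi$ and $g_2\phi$ are null.
\end{lem}
\begin{proof}
\emph{Step 1: two coprime polynomials.}
Write $R=R(\alpha,\tau)$ and $\widetilde W=R-\eta J$. Let $X$ be the adjugate of $\widetilde W$ divided by the greatest common divisor of its entries. Then $X\widetilde W=\widetilde WX=\beta I$ for a polynomial $\beta$. Since $\beta$ divides $\det\widetilde W$, which in turn divides $\beta^{n+1}$, these two polynomials have the same zeros. Put
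\[
a:=\tr(XJX)=\sum_{j=0}^{2n}a_j(\alpha)\eta^j .
\]
We have $\deg X\le n+1$, $\deg a\le2n+3$ and $1\le\deg\beta\le n+2$.

We claim that $g_1=\beta$ and $g_2=(1-\alpha)a$ are coprime. The coefficient of $\eta^{n+1}$ in $\det\widetilde W$ is $\pm(1-\alpha)$. At $\alpha=1$, the coefficient of $\eta^n$ is $\pm(\|b\|^2-\tau)\ne0$. So every irreducible factor $q$ of $\beta$ involves $\eta$. For all but finitely many real $\alpha<1$, the polynomial $q(\alpha,\cdot)$ has a root, and this root is real because $J(\alpha)\succ0$. If $q$ divided $a$, the real symmetric matrix $X$ would vanish at all these points. Then $q$ would divide every entry of $X$, which is impossible.

\emph{Step 2: a semidefinite matrix polynomial.}
Put $M=J^{-1}R$ and
\[
S(\alpha):=(1-\alpha)^{2n}\sum_ja_jJM^j,\qquad
Y:=(1-\alpha)^{2n}\sum_ja_j\sum_{i=0}^{j-1}\eta^{j-1-i}JM^iJ^{-1}.
\]
The matrix $(1-\alpha)J^{-1}$ is a polynomial of degree one. So $S$ is a symmetric matrix polynomial in $\alpha$ of degree at most $4n+4$, and $Y$ is a matrix polynomial of degree at most $4n+3$. From $M-\eta I=J^{-1}\widetilde W$ we obtain
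\begin{equation}\label{SY}
S=(1-\alpha)^{2n}aJ+Y\widetilde W .
\end{equation}

We claim that $S(\alpha)\succeq0$ for every real $\alpha\notin\Omega$. If $\alpha<1$, then $J\succ0$. If $\alpha>1$ and $\G(\alpha)>\tau$, then (\ref{key}) and Theorem \ref{finsler} give $R-\eta_0J\succ0$ for some $\eta_0$. In both cases, $M$ has a real $J$-orthogonal basis of eigenvectors $w_i$, with real eigenvalues $\lambda_i$, and $J$ is definite on each eigenspace. In the second case, definiteness follows from $0<w^T(R-\eta_0J)w=(\lambda_i-\eta_0)w^TJw$, which holds for every nonzero $w$ in the eigenspace of $\lambda_i$. The columns of $X(\alpha,\lambda_i)$ lie in this eigenspace. Hence $a(\alpha,\lambda_i)$ is zero or has the sign of $w_i^TJw_i$. In the basis $(w_i)$, the form $S(\alpha)$ is diagonal with the nonnegative entries $(1-\alpha)^{2n}a(\alpha,\lambda_i)\,w_i^TJw_i$. The case $\alpha=1$ follows by continuity from the left. This proves the claim.

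If $\Omega$ is finite, continuity gives $S(\alpha)\succeq0$ for all real $\alpha$. So under either hypothesis, $S$ is positive semidefinite at every eigenvalue of $\Theta$.

\emph{Step 3: the null relations.}
We have $\widetilde W-W=\alpha(t-\tau)E$. By (\ref{c1}) and Lemma \ref{null}(a),
\begin{equation}\label{Wnull}
\|\phi\,y^T\widetilde Wz\|_\Lambda=0\quad\text{for every polynomial vector $y$ of degree at most $4n+3$}.
\end{equation}
Taking $y=Xe$ shows that $g_1\phi$ is null. Also, (\ref{SY}), (\ref{Wnull}) and (\ref{c2}) give $\Lambda(|\phi|^2z^TSz)=0$.

For $j\le4n+4$, we have $\Theta^j(\phi z_l)=\alpha^j\phi z_l$, because $\deg\phi+4n+4\le d-1$. Let $\alpha_i$ be the eigenvalues of $\Theta$. Let $\Gamma_i\succeq0$ be the real part of the Gram matrix of the projections of $\phi z_1,\dots,\phi z_{n+1}$ onto the eigenspace of $\alpha_i$. Then
\[
\Lambda(|\phi|^2z^TB(\alpha)z)=\sum_iB(\alpha_i)\bullet\Gamma_i
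\]
for every real symmetric matrix polynomial $B(\alpha)$ of degree at most $8n+8$. For $B=S$, the left side is zero and every term on the right is nonnegative. Hence $S(\alpha_i)\Gamma_i=0$ for all $i$. Taking $B=SES$ now gives $\|\phi\,e^TSz\|_\Lambda=0$. By (\ref{SY}) and (\ref{Wnull}), the polynomial $(1-\alpha)^{2n+1}a\phi$, of degree at most $12n+9$, is null. Repeated use of Lemma \ref{null}(b) shows that $g_2\phi$ is null.
\end{proof}

\subsection{Exactness and recovery of a global minimizer}

\begin{thm}\label{main}
Let $A$, $b$, $L$ and $\rho>0$ be arbitrary.

{\rm(a)} For every feasible point $Z$ of {\rm(SDP)},
\[
\min_{\alpha\in\mathcal C(Z)}\G(\alpha)\le E\bullet Z_{0,0,1}.
\]

{\rm(b)} If the minimum of {\rm(P)} is attained, then $v({\rm SDP})=v({\rm P})$ and {\rm(SDP)} has an optimal solution. For every optimal solution $Z$, the set $\mathcal C(Z)$ contains a global minimizer of {\rm(PM)}.

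{\rm(c)} If, in addition, $A^Tb\ne0$ and {\rm(PM)} has finitely many global minimizers, then
\[
\{Z_{0,0,0}:~Z\text{ is optimal for (SDP)}\}={\rm conv}\left\{(x;1)(x;1)^T:~x\text{ is a global minimizer of (P)}\right\}.
\]
\end{thm}
\begin{proof}
(a) Take $\chi,g_1,g_2$ from Lemma \ref{sard} and apply Lemma \ref{atoms} with $\phi=\chi$. We obtain $\chi\equiv\sum_r\psi_r$, where $\psi_r=\chi h_r$ has degree at most $8n+5-\kappa$ and $(t-\tau_r)\psi_r$ is null. Thus $\chi\psi_r\equiv\chi(\tau_r)\psi_r$. We have $\chi(\tau_r)\ne0$, since otherwise $\chi^2h_r$ would be null, and so would $\psi_r$ by Lemma \ref{null}(b). Put
\[
\psi_0=1-\sum_r\psi_r/\chi(\tau_r).
\]
Then $\chi\psi_0$ is null. If $\kappa=0$, then $\psi_0$ is null. Otherwise, write $\psi_0=\sum_\tau\pi_\tau\psi_0$, where $\tau$ runs over the roots of $\chi$ and the $\pi_\tau\in\C[t]$ are the Lagrange basis polynomials for these roots. Each $(t-\tau)\pi_\tau\psi_0$ is a scalar multiple of $\chi\psi_0$, so it is null.

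We collect the terms that belong to the same number $\tau$ and drop the null sums. This gives a finite decomposition
\begin{equation}\label{dec}
1\equiv\sum_\tau\phi_\tau,\qquad\deg\phi_\tau\le8n+5,\qquad(t-\tau)\phi_\tau\equiv0,\qquad\phi_\tau\not\equiv0 .
\end{equation}
Multiplication by $t$ is symmetric with respect to $\langle\cdot,\cdot\rangle$. So the numbers $\tau$ in (\ref{dec}) are real, and the forms $\phi_\tau s$ are mutually orthogonal. Therefore
\begin{equation}\label{avg}
\sum_\tau\|\phi_\tau s\|_\Lambda^2=1,\qquad E\bullet Z_{0,0,1}=\Lambda(ts^2)=\sum_\tau\tau\,\|\phi_\tau s\|_\Lambda^2 .
\end{equation}

We claim that for every $\tau$ in (\ref{dec}), some $\alpha\in\mathcal C(Z)$ satisfies $\G(\alpha)\le\tau$. Suppose not. Since $1\in\mathcal C(Z)$, we have $\tau<\|b\|^2$, and Lemma \ref{level} applies to $\phi_\tau$. As $(8n+5)+(3n+6)\le d-1$, Lemma \ref{atoms} then decomposes $\phi_\tau$. The sum is not empty, because $\phi_\tau$ is not null. For any of its terms $\psi_r$, both $(t-\tau)\psi_r$ and $(t-\tau_r)\psi_r$ are null, so $\tau_r=\tau$. Lemma \ref{atoms}(c) gives $\alpha_r\in\mathcal C(Z)$ with $\G(\alpha_r)\le\tau$, a contradiction. The claim and (\ref{avg}) prove (a).

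(b) Part (a) gives $v({\rm SDP})\ge v({\rm P})$. For a global minimizer $x$, take $z,\alpha,\eta,t$ from Lemma \ref{kkt}. Then $Z_{i,j,l}=\alpha^i\eta^jt^lzz^T$ is feasible and has the objective value $v({\rm P})$. The statement on $\mathcal C(Z)$ follows from (a).

(c) Convex combinations of the points constructed in (b) give one inclusion. Conversely, let $Z$ be optimal and put $v=v({\rm P})<\|b\|^2$. By the claim, every $\tau$ in (\ref{dec}) is at least $v$. By (\ref{avg}), only $\tau=v$ occurs, so $t-v$ is null. Lemmas \ref{level} and \ref{atoms} with $\phi=1$ give $1\equiv\sum_rh_r$, with $\tau_r=v$ for all $r$. The points $(\alpha_r,\eta_r)$ are distinct, so Lemmas \ref{atoms}(b) and \ref{null}(a) give $\Lambda(h_rh_{r'}zz^T)=0$ for $r\ne r'$. Hence $Z_{0,0,0}=\sum_r\Lambda(h_r^2zz^T)$. Lemma \ref{atoms}(c) and $E\bullet Z_{0,0,0}=1$ finish the proof.
\end{proof}

The finiteness assumption in (c) holds if every $\alpha>1$ is easy. In that case, $\G$ is smooth and semialgebraic on $(1,\infty)$, hence analytic, and it is not constant. Its set of minimizers is therefore semialgebraic and contains no interval. The assumption also holds if (P) has a unique minimizer $x^*$. If moreover $A^Tb\neq0$, then the last column of $Z_{0,0,0}$ equals $(x^*;1)$ for every optimal $Z$.

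\begin{cor}
Let $l_1=\min\{\|Ax\|^2:Lx=0,~\|x\|=1\}$, with $l_1=+\infty$ if $L$ has full column rank. For all data, whether or not the minimum is attained,
\[
v({\rm P})=\min\{v({\rm SDP}),\,l_1\}.
\]
\end{cor}
\begin{proof}
Theorem \ref{main}(a) gives $v({\rm P})\le v({\rm SDP})$. Letting $x$ tend to infinity in the null space of $L$ gives $v({\rm P})\le l_1$. If the minimum is attained, apply Theorem \ref{main}(b). Otherwise, a minimizing sequence satisfies $\|x_i\|\to\infty$ with $Lx_i$ bounded. Every limit point of $x_i/\|x_i\|$ then lies in the null space of $L$, so $v({\rm P})\ge l_1$.
\end{proof}

\begin{rem}
The program {\rm(SDP)} has $\binom{n+2}{2}\binom{2d+3}{3}=O(n^5)$ variables, and its matrix inequality has order $(n+1)\binom{d+3}{3}$. By (\ref{c1}), the forms $y^TWz$ with $\deg y\le d-2$ lie in the kernel of the moment matrix. They form a space of dimension $(n+1)\binom{d+1}{3}$, because $\det W$ is a nonzero polynomial. It therefore suffices to impose the inequality on a complement, which has dimension $(n+1)(d+1)^2=O(n^3)$.
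\end{rem}

\begin{rem}
Under the attainment condition of \cite{BB}, the value of $\alpha$ at a global minimizer is bounded explicitly in \cite{BB,XWY}, and $\eta,t\in[0,\|b\|^2]$ there. So we may add an explicit bound on the trace of the moment matrix without cutting off the points constructed in the proof of Theorem \ref{main}(b). The feasible set is then nonempty and compact, and the dual SDP has the value $v({\rm P})$ as well.
\end{rem}

\section{Conclusions}
The Tikhonov regularized total least squares problem is hidden convex for every regularization matrix. Whenever its minimum is attained, it has the same optimal value as an explicit SDP of polynomial size, and a global minimizer can be recovered from any optimal solution of that SDP. When all the trust region subproblems are in the easy case, global optimality is also characterized by the real stability of a bivariate determinant.

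These results are structural. The SDP is large, we have not tested it numerically, and we do not claim that it is faster than the algorithm of \cite{XWY}. The data enter its constraints, so it does not describe a convex hull that is independent of the data. We have not determined the smallest exact level $d$. Another question is whether a level linear in $n$ suffices for the sum of two generalized Rayleigh quotients, where the matrix $E$ no longer has rank one.

\end{document}
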